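\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{expl}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\W}{\bm{W}}
\newcommand{\M}{\bm{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\nuc}[1]{\|#1\|_{*}}

\title{When Muon Converges: Exact Step-Size and Batch-Size Conditions for Nonconvex H\"older-Smooth Empirical Risk Minimization}
\author{Claude}
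\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon moves a weight matrix along the polar factor of a momentum average of mini-batch gradients. For a nonconvex empirical risk with $\nu$-H\"older gradients and noise with a bounded $p$-th moment, $p\in(1,2]$, Iiduka showed that the limit inferior of the gradient norm is zero if the step sizes $\eta_t$ and batch sizes $b_t$ satisfy, among other conditions, $\sum_t\eta_tb_t^{-(p-1)/p}<\infty$. In this paper, we determine exactly which monotone schedules make the whole gradient sequence tend to zero almost surely on every such problem. For every fixed momentum parameter, they are those with $\sum_t\eta_t=\infty$, $\sum_t\eta_t^{1+\nu}<\infty$, and $\sum_t\eta_tb_t^{-3/2}<\infty$. The exponent of the batch size thus rises from at most $1/2$ to its optimal value $3/2$, and the sufficiency proof needs no moment assumption on the noise. We also show that, if the finite training set is replaced by an arbitrary source of heavy-tailed gradients, the exact exponent is $(p-1)/p$.
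\end{abstract}

\section{Introduction}
\subsection{Background}
Training a neural network is usually posed as empirical risk minimization (ERM), in which one minimizes the mean $f$ of finitely many nonconvex losses by using gradients of randomly drawn mini-batches. Experiments suggest that the error of these gradients can be heavy-tailed \citep{simsekli,zhang20}. This has led to analyses that bound only its $p$-th moment, or $p$-variance, for some $p\in(1,2]$.

Muon \citep{jordan} replaces the momentum matrix with its polar factor, so one large gradient cannot cause one large step. Its finite-time complexity under heavy-tailed noise has been studied by \citet{yu}, \citet{choudhury}, \citet{zhanglin}, and \citet{hubler}. These results concern an average or the best of the iterates. They do not decide whether the gradients along one infinite run tend to zero.

Orthogonalization also biases the search direction. For a scalar parameter and no momentum, Muon is sign descent, which rare large gradients can drive uphill \citep{karimireddy}. \citet{do} proved that Muon with Newton--Schulz iterations, fixed momentum, and a fixed batch size can fail on a quadratic problem with skewed data. To remove this bias, one lets either the batch size grow or the momentum parameter tend to one.

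\subsection{Motivation}
The starting point of this work is Theorem 5.1 of \citet{iiduka}, which treats fixed momentum and growing batches. Suppose that the losses are bounded below and have $\nu$-H\"older gradients, and that the $p$-variance is bounded. For nonincreasing step sizes $\eta_t$ and batch sizes $b_t$, that theorem states
\begin{align}\label{eq:old}
\sum_t\eta_t=\infty,\quad \sum_t\eta_t^{1+\nu}<\infty,\quad \sum_t\frac{\eta_t}{b_t^{(p-1)/p}}<\infty
\quad\Longrightarrow\quad \liminf_{t\to\infty}\fro{\nabla f(\W_t)}=0\ \text{ a.s.}
\end{align}
The closest later work is that of \citet{litan}. They proved almost sure convergence of the whole gradient sequence for Muon with finitely many Newton--Schulz iterations, assuming a Lipschitz gradient, bounded variance, and a momentum parameter tending to one. With fixed momentum, they treat a stabilized update under square-summable gradient errors. Both papers give sufficient conditions on the schedule. We ask which conditions are necessary and sufficient for the algorithm in \eqref{eq:old}.

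The proof of \eqref{eq:old}, like the analysis of normalized momentum by \citet{cutkosky}, charges each step for the norm of the momentum error. With fixed momentum, this norm is of order $b_t^{-1/2}$ even for bounded noise, so that method cannot give an exponent above $1/2$. There are signs that it is wasteful. Sign descent tolerates symmetric unimodal noise \citep{bernstein}, and a third moment can reduce the batch size needed to make the correct sign the more likely one \citep[Lemma 3]{safaryan}. Moreover, under dominant Gaussian noise the mean Muon update behaves like a gradient step \citep{xie}. We therefore look for an analysis that charges only for the asymmetry of the noise and that applies to matrices, momentum, and degenerate noise covariances.

\subsection{Main results}
Fix the matrix size $m\times n$, the exponent $\nu\in(0,1]$, and the momentum parameter $\beta\in[0,1)$. A deterministic schedule $(\eta_t,b_t)$ is \emph{monotone} if $(\eta_t)$ is nonincreasing and $(b_t)$ is nondecreasing. We say that Muon \emph{converges on a class of problems} if $\fro{\nabla f(\W_t)}\to0$ almost surely for every problem in the class and every initialization.

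\subsubsection{Descent property}
On a finite training set, we write the mini-batch noise as a Gaussian term of order $b_t^{-1/2}$ plus a correction of order $b_t^{-1}$ (Proposition \ref{prop:coupling}). Lemma \ref{lem:fine} shows that the harmful effect of the Gaussian term is an odd function of it, which cancels over time. The correction enters only through a second difference of the nuclear norm, whose mean is of order $(b_t^{-1})^2/b_t^{-1/2}=b_t^{-3/2}$.

\subsubsection{Convergence}
Our main result (Theorems \ref{thm:main} and \ref{thm:necessary}) is that, for a monotone schedule, Muon converges on the class of H\"older-smooth ERM problems \emph{if and only if}
\begin{align}\label{eq:erm_condition}
\text{[ERM]}\qquad \sum_{t=0}^\infty\eta_t=\infty,\qquad \sum_{t=0}^\infty\eta_t^{1+\nu}<\infty,\qquad \sum_{t=0}^\infty\frac{\eta_t}{b_t^{3/2}}<\infty.
\end{align}
Compared with \eqref{eq:old}, the limit inferior becomes a limit, the exponent of $b_t$ is at least tripled, and the $p$-variance assumption is removed. The counterexamples satisfy all the assumptions of \citet{iiduka}, so \eqref{eq:erm_condition} is also exact for the class considered there.

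If the gradients come from an arbitrary distribution with bounded $p$-variance, the exact condition (Theorems \ref{thm:heavy} and \ref{thm:heavy_necessary}) is
\begin{align}\label{eq:heavy_condition}
\text{[Bounded $p$-variance]}\qquad \sum_{t=0}^\infty\eta_t=\infty,\qquad \sum_{t=0}^\infty\eta_t^{1+\nu}<\infty,\qquad \sum_{t=0}^\infty\frac{\eta_t}{b_t^{(p-1)/p}}<\infty.
\end{align}
Here sufficiency follows from known techniques, and the main contribution is necessity.

\subsubsection{Convergence rate}
Under \eqref{eq:erm_condition}, Theorem \ref{thm:rate} gives
\begin{align*}
\frac{1}{\sum_{t\le T}\eta_t}\sum_{t\le T}\eta_t\fro{\nabla f(\W_t)}^3=O\left(\frac{1}{\sum_{t\le T}\eta_t}\right)\quad\text{a.s.}
\end{align*}
As in \citet{iiduka}, we use the exact polar factor and sample with replacement, so $b_t$ may exceed the number of training examples. Our ERM constants depend on that number. The exponent $3/2$ describes the long-run behavior on a fixed training set, and we do not claim a better finite-time oracle complexity.

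\subsection*{Notation and definitions}
We take $m\ge n$ and write $[N]\coloneqq\{1,\dots,N\}$, $x_+\coloneqq\max\{x,0\}$, and $0^0\coloneqq1$. The space $\R^{m\times n}$ has the inner product $\bm X\bullet\bm Y\coloneqq\mathrm{Tr}(\bm X^\top\bm Y)$. Its Frobenius and nuclear norms satisfy $\fro{\bm X}\le\nuc{\bm X}\le\sqrt n\fro{\bm X}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a linear map from $\R^d$ to $(\R^{m\times n},\fro{\cdot})$, and $\Phi$ for the standard normal distribution function. The $\sigma$-algebra $\cF_t$ is generated by the randomness of steps $0,\dots,t$, and $\cF_{-1}$ is trivial. The letter $C$ denotes a finite deterministic constant that may change between occurrences and never depends on a time index or a batch size.

\section{Nonconvex H\"older-Smooth ERM}
Given differentiable losses $f_i\colon\R^{m\times n}\to\R$ ($i\in[N]$), the empirical risk is $f\coloneqq\frac1N\sum_{i=1}^Nf_i$. We call a function $g$ \emph{$L$-H\"older smooth} if $\fro{\nabla g(\W)-\nabla g(\W')}\le L\fro{\W-\W'}^\nu$ for all $\W,\W'$. Integration along a segment then gives
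\begin{align}\label{eq:holder}
g(\W')\le g(\W)+\nabla g(\W)\bullet(\W'-\W)+L\fro{\W'-\W}^{1+\nu}.
\end{align}

\subsection{Assumptions and examples}
We study two classes of problems.

\begin{assumption}[ERM]\label{as:erm}
(A1) Each $f_i$ is $L_i$-H\"older smooth for some $L_i>0$, and $f_i^\star\coloneqq\inf f_i>-\infty$.
(A2) The index $\xi$ takes values in $[N]$, and $\E[\nabla f_\xi(\W)]=\nabla f(\W)$ for all $\W$.
\end{assumption}

\begin{assumption}[Bounded $p$-variance]\label{as:heavy}
Let $p\in(1,2]$ and $q\coloneqq(p-1)/p$.
(B1) The function $f$, which need not be a finite sum, is $L$-H\"older smooth and bounded below.
(B2) The variable $\xi$ takes values in an arbitrary measurable space, and $\nabla f_\xi(\W)$ is jointly measurable. There is $\sigma\ge0$ such that, for all $\W$,
\[
\E[\nabla f_\xi(\W)]=\nabla f(\W),\qquad \E\fro{\nabla f_\xi(\W)-\nabla f(\W)}^p\le\sigma^p.
\]
\end{assumption}

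Condition (A1) implies (B1) with $L=\frac1N\sum_iL_i$. The problems of \citet[Assumption 2.1]{iiduka} are those that satisfy both assumptions. The next example shows that dropping (B2) matters.

\begin{expl}[Least squares]
Let $f_i(\W)=\frac12|\W\bm x_i-\bm y_i|^2$ and let $\xi$ be uniform. Assumption \ref{as:erm} holds with $\nu=1$. The noise is affine in $\W$ with linear part $\W(\bm x_\xi\bm x_\xi^\top-\frac1N\sum_i\bm x_i\bm x_i^\top)$. Hence (B2) fails unless all the matrices $\bm x_i\bm x_i^\top$ coincide.
\end{expl}

\subsection{Properties of the mini-batch gradient}
For independent copies $\bm\xi=(\xi_1,\dots,\xi_b)$ of $\xi$, let $\nabla f_{\bm\xi}\coloneqq\frac1b\sum_{j=1}^b\nabla f_{\xi_j}$. The first property is standard; compare \citet[Proposition 2.1]{iiduka}.

\begin{prop}\label{prop:moment}
Under Assumption \ref{as:heavy}, $\E\fro{\nabla f_{\bm\xi}(\W)-\nabla f(\W)}\le2\sigma b^{-q}$.
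\end{prop}

\begin{proof}
Let $\bm X_j\coloneqq\nabla f_{\xi_j}(\W)-\nabla f(\W)$ and let $s_j$ be independent random signs. Symmetrization and Jensen's inequality give
\[
\E\Big\|\sum_j\bm X_j\Big\|_{\mathrm F}^p\le2^p\,\E\Big\|\sum_js_j\bm X_j\Big\|_{\mathrm F}^p\le2^p\,\E\Big(\sum_j\fro{\bm X_j}^2\Big)^{p/2}\le2^pb\sigma^p.
\]
Take $p$-th roots and divide by $b$.
\end{proof}

Under Assumption \ref{as:erm}, let $\pi\in\R^N$ be the law of $\xi$ and let $\hat\pi$ be the vector of empirical frequencies of the mini-batch. Then
\begin{align}\label{eq:frequencies}
\nabla f_{\bm\xi}(\W)-\nabla f(\W)=\sum_{i=1}^N(\hat\pi_i-\pi_i)\nabla f_i(\W).
\end{align}
We approximate $\hat\pi$ by using the quantile inequality of \citet{kmt}, a proof of which is given by \citet{mason}. Its binomial case is as follows. Let $\theta\in(0,1)$, let $B_r(z)$ be the $\Phi(z)$-quantile of $\mathrm{Bin}(r,\theta)$, and let $Y\coloneqq(B_r(z)-r\theta)/\sqrt{r\theta(1-\theta)}$. There are $D,\kappa>0$, depending only on $\theta$, such that, for all $r\ge1$,
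\begin{align}\label{eq:kmt}
|Y-z|\le\frac{D(1+Y^2)}{\sqrt r}\quad\text{whenever }|Y|\le\kappa\sqrt r.
\end{align}

\begin{prop}\label{prop:coupling}
Under Assumption \ref{as:erm}, there are $d\ge1$ and a linear map $R\colon\R^d\to\R^N$ with the following properties.
\begin{enumerate}
\item[(i)] For every $b$, there is a Borel map $\delta^{(b)}\colon\R^d\to\R^d$ with $|\delta^{(b)}(y)|\le Cb^{-1/2}(1+|y|^2)$ such that, for a standard Gaussian vector $\gamma$, the vector $b^{-1/2}R(\gamma+\delta^{(b)}(\gamma))$ has the law of $\hat\pi-\pi$.
\item[(ii)] Let $J(\W)y\coloneqq\sum_i(Ry)_i\nabla f_i(\W)$ and $V(\W)\coloneqq1+f(\W)-\frac1N\sum_if_i^\star\ge1$. Then
\[
\|J(\W)-J(\W')\|\le C\fro{\W-\W'}^\nu,\qquad \|J(\W)\|+\fro{\nabla f(\W)}\le C\sqrt{V(\W)}.
\]
\end{enumerate}
\end{prop}

Controlling the noise by the function value, as in (ii), follows \citet{khaled}.

\begin{proof}
(i) We first show that, for all $r\ge0$ and $z\in\R$,
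\begin{align}\label{eq:binomial}
\big|B_r(z)-r\theta-\sqrt{r\theta(1-\theta)}\,z\big|\le C(1+z^2).
\end{align}
The case $r=0$ is trivial. Decrease $\kappa$ so that $D\kappa\le1/2$. If $|Y|\le\kappa\sqrt r$, then \eqref{eq:kmt} gives $|Y|\le2|z|+2D$, and a second use of \eqref{eq:kmt} gives \eqref{eq:binomial}. If $Y>\kappa\sqrt r$, monotonicity of $B_r$ and Hoeffding's inequality give $1-\Phi(z)\le e^{-r/C}$. Since $1-\Phi(z)\ge e^{-C(1+z^2)}$, we obtain $r\le C(1+z^2)$. The left side of \eqref{eq:binomial} is at most $r+\sqrt r|z|$, so \eqref{eq:binomial} holds again. The case $Y<-\kappa\sqrt r$ is symmetric.

If $\pi$ is a point mass, take $d=1$, $R=0$, and $\delta^{(b)}=0$. Otherwise, relabel its support as $[d+1]$. Let $r_j$ be the number of sampled indices larger than $j$, and put $\rho_j\coloneqq\sum_{i>j}\pi_i$ and $\theta_j\coloneqq\rho_j/\rho_{j-1}$. Then $r_0=b$. For $j\in[d]$ we have $\theta_j\in(0,1)$, and the law of $r_j$ given $r_0,\dots,r_{j-1}$ is $\mathrm{Bin}(r_{j-1},\theta_j)$. Generate $r_j$ as the $\Phi(\gamma_j)$-quantile of this law. Define linear forms by $\ell_0\coloneqq0$ and $\ell_j(\gamma)\coloneqq\theta_j\ell_{j-1}(\gamma)+\sqrt{\rho_{j-1}\theta_j(1-\theta_j)}\,\gamma_j$. With $u\coloneqq1+|\gamma|$, we claim that
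\begin{align}\label{eq:multinomial}
\big|r_j-b\rho_j-\sqrt b\,\ell_j(\gamma)\big|\le Cu^2\qquad(0\le j\le d).
\end{align}
This is clear for $j=0$. If it holds for $j-1$, then $a\coloneqq|r_{j-1}-b\rho_{j-1}|\le C(\sqrt b\,u+u^2)$. Therefore
\[
\big|\sqrt{r_{j-1}}-\sqrt{b\rho_{j-1}}\big|\le\min\big\{a/\sqrt{b\rho_{j-1}},\sqrt a\big\}\le Cu,
\]
where we use the first bound if $u\le\sqrt b$ and the second otherwise. Together with \eqref{eq:binomial}, this proves \eqref{eq:multinomial} for $j$.

The map $\ell=(\ell_1,\dots,\ell_d)$ is triangular and invertible. Thus \eqref{eq:multinomial} says that $(r_j/b-\rho_j)_{j\in[d]}=b^{-1/2}\ell(\gamma+\delta^{(b)}(\gamma))$ with $|\delta^{(b)}(\gamma)|\le Cb^{-1/2}u^2$. Finally, $\hat\pi-\pi$ is a fixed linear function of $(r_j/b-\rho_j)_{j\in[d]}$.

(ii) The first bound follows from (A1). Apply \eqref{eq:holder} to $f_i$ with $\W'=\W-\nabla f_i(\W)/(2L_i)$, and use $s^{1+\nu}\le1+s^2$. This gives
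\[
\frac{\fro{\nabla f_i(\W)}^2}{4L_i}\le f_i(\W)-f_i^\star+L_i\le NV(\W)+L_i,
\]
which implies the second bound.
\end{proof}

\section{Muon under Heavy-Tailed Noise}
Let $\W_0,\M_{-1}\in\R^{m\times n}$ and $\eta_t>0$, and let $\bm\xi_t$ be independent mini-batches of sizes $b_t$. We consider
\begin{align}\label{eq:muon}
\begin{split}
&\text{[Muon]}\\
&\M_t=\beta\M_{t-1}+(1-\beta)\nabla f_{\bm\xi_t}(\W_t),\\
&\bm O_t\in\argmin\{\fro{\bm O-\M_t}\colon\bm O^\top\bm O=\bm I_n\},\\
&\W_{t+1}=\W_t-\eta_t\bm O_t,
\end{split}
\end{align}
where ties are broken by any fixed Borel function of $\M_t$. The singular value decomposition shows that
\begin{align}\label{eq:polar}
\M_t\bullet\bm O_t=\nuc{\M_t},\qquad \bm X\bullet\bm O_t\le\nuc{\bm X}\ \text{ for all }\bm X,\qquad\fro{\bm O_t}=\sqrt n.
\end{align}
We abbreviate $\nabla_t\coloneqq\nabla f(\W_t)$.

\subsection{Descent property}
Both parts of the first lemma hold on every sample path. Part (ii) is the crossing argument of \citet{bertsekas}, which \citet{litan} also apply to Muon.

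\begin{lem}\label{lem:descent}
Suppose that (B1) holds.
\begin{enumerate}
\item[(i)] $f(\W_{t+1})\le f(\W_t)-\eta_t\big(\nuc{\M_t}-\nuc{\M_t-\nabla_t}\big)+Ln\eta_t^{1+\nu}$.
\item[(ii)] If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t\fro{\nabla_t}^r<\infty$ for some $r>0$, then $\fro{\nabla_t}\to0$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
(i) Combine \eqref{eq:holder} with \eqref{eq:polar} and $\nabla_t\bullet\bm O_t=\M_t\bullet\bm O_t-(\M_t-\nabla_t)\bullet\bm O_t$.

(ii) The hypotheses give $\liminf_t\fro{\nabla_t}=0$. Suppose that $\fro{\nabla_t}\ge2\epsilon>0$, and let $t'>t$ be the first index with $\fro{\nabla_{t'}}<\epsilon$. Then
\[
\epsilon\le L\Big(\sqrt n\sum_{u=t}^{t'-1}\eta_u\Big)^\nu\le L\Big(\sqrt n\,\epsilon^{-r}\sum_{u\ge t}\eta_u\fro{\nabla_u}^r\Big)^\nu,
\]
which is impossible for large $t$.
\end{proof}

\subsection{Convergence}
The next theorem does not require monotonicity. It uses three of the five conditions of \citet[Theorem 5.1]{iiduka} and gives a full limit.

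\begin{thm}\label{thm:heavy}
Under Assumption \ref{as:heavy}, suppose that
\[
\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^{1+\nu}<\infty,\qquad\sum_t\eta_t\sum_{i=0}^t\beta^ib_{t-i}^{-q}<\infty.
\]
Then $\sum_t\eta_t\E\fro{\nabla_t}<\infty$, and $\fro{\nabla_t}\to0$ almost surely. For a monotone schedule, these conditions are equivalent to \eqref{eq:heavy_condition}.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
Let $e_t\coloneqq\E\fro{\M_t-\nabla_t}$. For $t\ge1$,
\[
\M_t-\nabla_t=\beta(\M_{t-1}-\nabla_{t-1})+\beta(\nabla_{t-1}-\nabla_t)+(1-\beta)(\nabla f_{\bm\xi_t}(\W_t)-\nabla_t).
\]
Proposition \ref{prop:moment} and induction give
\begin{align}\label{eq:tracking}
e_t\le C\Big(\beta^t+\sum_{i=1}^t\beta^i\eta_{t-i}^\nu+\sum_{i=0}^t\beta^ib_{t-i}^{-q}\Big).
\end{align}
Since $(\eta_t)$ is bounded and $\eta_t\eta_{t-i}^\nu\le\eta_t^{1+\nu}+\eta_{t-i}^{1+\nu}$, we have $\sum_t\eta_te_t<\infty$. Lemma \ref{lem:descent}(i) and the triangle inequality yield
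\begin{align}\label{eq:standard}
\sum_{t\le T}\eta_t\E\fro{\nabla_t}\le f(\W_0)-\inf f+\sum_{t\le T}\big(2\sqrt n\,\eta_te_t+Ln\eta_t^{1+\nu}\big).
\end{align}
Thus $\sum_t\eta_t\fro{\nabla_t}$ has a finite mean, and Lemma \ref{lem:descent}(ii) applies almost surely. The last assertion follows from $\eta_t\le\eta_{t-i}$.
\end{proof}

If we assume only $\sum_t\eta_t=\infty$, $\eta_t\to0$, and $b_t\to\infty$, then \eqref{eq:tracking} gives $e_t\to0$. In that case \eqref{eq:standard} and Fatou's lemma already give $\liminf_t\fro{\nabla_t}=0$ almost surely. The summability conditions are therefore needed only for the full limit.

\subsection{Necessity of the conditions}\label{sec:scalar}
\begin{thm}\label{thm:heavy_necessary}
If a monotone schedule violates \eqref{eq:heavy_condition}, then there are a problem satisfying Assumption \ref{as:heavy} and an initialization for which $\limsup_t\fro{\nabla_t}>0$ with probability at least $1/2$.
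\end{thm}

In all our counterexamples, $\M_{-1}$ is zero and the losses depend only on the entry $x=W_{11}$. We write $f(\W)=F(x)$. All entries of $\M_t$ other than $\mu_t\coloneqq(\M_t)_{11}$ then vanish. By \eqref{eq:polar}, $|x_{t+1}-x_t|\le\eta_t$, and $x_{t+1}=x_t-\eta_t\operatorname{sign}\mu_t$ if $\mu_t\ne0$. In particular,
\begin{align}\label{eq:move}
x_{t+1}-x_t\ge\eta_t\big(1-2\cdot\one\{\mu_t\ge0\}\big).
\end{align}
We will make Muon climb a gentle slope of infinite total height. The first lemma spends that height on infinitely many steep drops. Sparse steep regions are also used by \citet{litan}, to rule out pointwise rates.

\begin{lem}\label{lem:drops}
Let $S\colon\R\to[-1,1]$ be $\nu$-H\"older with $\int_0^xS\to\infty$ as $x\to\infty$. There is a function $F$, bounded below, whose derivative is $\nu$-H\"older and satisfies $F'\le S$, with the following property. If $|x_{t+1}-x_t|\le\eta_0$ for all $t$ and $\limsup_tx_t=\infty$, then $F'(x_t)\le-1$ infinitely often.
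\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:drops}]
Choose $1<z_1<z_2<\cdots\to\infty$ such that $\int_0^xS\ge(2\eta_0+2)j$ for all $x\ge z_j-1$. Put $A\coloneqq(-\infty,0]\cup\bigcup_j[z_j,z_j+\eta_0]$, and define $F(0)\coloneqq0$ and $F'\coloneqq S-2(1-\dist(\cdot,A))_+$. Bounded Lipschitz functions are $\nu$-H\"older, so $F'$ is $\nu$-H\"older. We have $F'\le-1$ on $A$, and hence $F\ge0$ on $(-\infty,0]$. For $x\ge0$,
\[
F(x)\ge\int_0^xS-1-(2\eta_0+2)\,\#\{j\colon z_j-1\le x\},
\]
which is bounded below. The sequence $(x_t)$ visits $[z_j,z_j+\eta_0]$ whenever $z_j>x_0$.
\end{proof}

The second lemma uses the rare-sample mechanism of \citet{karimireddy}, adapted to momentum and a decreasing slope.

\begin{lem}\label{lem:rare}
Consider a monotone schedule with $\sum_t\eta_t^2<\infty$. Put $y_t\coloneqq\frac12\sum_{u<t}\eta_u$, $c_\beta\coloneqq\sqrt{2/(1-\beta)}/(1-\sqrt\beta)$, and $\varrho\coloneqq(4c_\beta)^{-2}$. Suppose that
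\[
f_\xi'(x)=F'(x)+2S(x)(\kappa_\xi(x)-1),
\]
where $S$ is positive and nonincreasing, $F'\le S$, $\kappa_\xi\ge0$, and $\E\kappa_\xi(x)=1$. Suppose also that $b_t\Prob(\kappa_\xi(x)>0)\le\varrho$ whenever $x\ge y_t$. Then, for some $x_0$, we have $x_t\ge y_t$ for all $t$ with probability at least $3/4$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:rare}]
Let $k_t$ be the mini-batch mean of $\kappa_\xi(x_t)$, and let $R_t\coloneqq\beta(\mu_{t-1})_+/S(x_t)+2k_t$. The mini-batch gradient is at most $S(x_t)(2k_t-1)$, so
\[
\mu_t/S(x_t)\le R_t-(1-\beta).
\]
If $\mu_t>0$, then $x_{t+1}<x_t$ and $S(x_{t+1})\ge S(x_t)$. In all cases, therefore, $R_{t+1}\le\beta R_t+2k_{t+1}$, and $R_t\le2\sum_{u\le t}\beta^{t-u}k_u$. Moreover, $\one\{\mu_t\ge0\}\le\sqrt{R_t/(1-\beta)}$. Subadditivity of the square root and monotonicity of $(\eta_t)$ give
\[
\sum_{t<T}\eta_t\one\{\mu_t\ge0\}\le c_\beta\sum_{t<T}\eta_t\sqrt{k_t}.
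\]
Let $K\coloneqq2(\sum_t\eta_t^2)^{1/2}$. Since $\E[k_t|\cF_{t-1}]=1$, Doob's inequality shows that the martingale $\sum_{t<T}\eta_t(\sqrt{k_t}-\E[\sqrt{k_t}|\cF_{t-1}])$ never exceeds $K$ with probability at least $3/4$. If $x_t\ge y_t$, the Cauchy--Schwarz inequality gives
\[
\E[\sqrt{k_t}|\cF_{t-1}]\le\Prob(k_t>0|\cF_{t-1})^{1/2}\le\sqrt\varrho.
\]
Take $x_0\coloneqq2c_\beta K$. On the above event, if $x_t\ge y_t$ for all $t<T$, then \eqref{eq:move} gives
\[
x_T\ge x_0+(1-2c_\beta\sqrt\varrho)\sum_{t<T}\eta_t-2c_\beta K=y_T.
\]
The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heavy_necessary}]
\emph{Case 1: $\sum_t\eta_t<\infty$.} Use exact gradients of $F(x)=\sqrt{1+x^2}$ and take $x_0=1+\sum_t\eta_t$. Then $F'(x_t)\ge1/\sqrt2$ for all $t$.

\emph{Case 2: $\sum_t\eta_t^{1+\nu}=\infty$.} Here $s_t\coloneqq\sum_{u<t}\eta_u\to\infty$. Let
\[
S(x)\coloneqq\min\{1,\dist(x,\{s_t\colon t\ge0\})\}^\nu-e^{-|x|}.
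\]
The integral of the first term over $[s_t,s_{t+1}]$ is at least $\frac{\eta_t}{2}\min\{1,\eta_t/4\}^\nu$, so Lemma \ref{lem:drops} provides a function $F$. Use exact gradients and $x_0=0$. Since $F'(s_t)\le S(s_t)<0$, induction gives $\mu_t<0$ and $x_t=s_t$. Hence $F'(x_t)\le-1$ infinitely often.

\emph{Case 3: only the third condition fails.} Then $\sum_t\eta_t^2<\infty$ and $y_t\to\infty$. Let $S_0\coloneqq b_t^{-q}$ on $[y_t,y_{t+1})$ and $S_0\coloneqq b_0^{-q}$ on $(-\infty,0)$. The function $S(x)\coloneqq\int_x^{x+1}S_0$ is Lipschitz and nonincreasing, with $0<S\le S_0\le1$ and $\int_0^\infty S=\infty$. Take $F$ from Lemma \ref{lem:drops}. Let $\xi$ be uniform on $[0,1]$, and define
\[
\theta(x)\coloneqq\varrho S(x)^{1/q},\qquad\kappa_\xi(x)\coloneqq\frac{2}{\theta(x)}\Big(1-\frac{\xi}{\theta(x)}\Big)_+,\qquad f_\xi(x)\coloneqq F(x)+2\int_0^xS\,(\kappa_\xi-1).
\]
Then $\E\kappa_\xi(x)=1$, and $\Prob(\kappa_\xi(x)>0)=\theta(x)\le\varrho/b_t$ for $x\ge y_t$. Condition (B2) holds because
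\[
\E|2S(\kappa_\xi-1)|^p\le(2S)^p\big(1+(2/\theta)^{p-1}\big)\le4(1+2/\varrho).
\]
Lemmas \ref{lem:rare} and \ref{lem:drops} now give the assertion.
\end{proof}

\section{Muon on a Finite Training Set}
The last counterexample uses events of arbitrarily small probability, which a single draw from a finite training set cannot produce. We now show how much this changes the answer. Until Section \ref{sec:necessary}, we suppose that Assumption \ref{as:erm} holds and that the schedule is monotone and satisfies \eqref{eq:erm_condition}.

The iterates depend on $\bm\xi_t$ only through its empirical frequencies. By \eqref{eq:frequencies} and Proposition \ref{prop:coupling}, we may therefore assume, without changing the law of $(\W_t)$, that
\[
(1-\beta)\big(\nabla f_{\bm\xi_t}(\W_t)-\nabla_t\big)=Q_t(\gamma_t+\delta_t),\qquad Q_t\coloneqq(1-\beta)\varepsilon_tJ(\W_t),\qquad\varepsilon_t\coloneqq b_t^{-1/2}.
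\]
Here the $\gamma_t$ are independent standard Gaussian vectors in $\R^d$ that generate $(\cF_t)$, and $\delta_t\coloneqq\delta^{(b_t)}(\gamma_t)$. Define
\[
\zeta_t\coloneqq\beta\zeta_{t-1}+\gamma_t,\qquad\omega_t\coloneqq\beta\omega_{t-1}+\delta_t,\qquad\zeta_{-1}=\omega_{-1}=0.
\]
Each moment of $|\zeta_t|$ and of $|\omega_t|$ is bounded uniformly in $t$. Put $V_t\coloneqq V(\W_t)$ and $v_T\coloneqq\max_{t\le T}\E V_t$. The number $v_T\ge1$ is finite because the steps have deterministic lengths. With $\alpha_t\coloneqq\eta_t^\nu+\varepsilon_t-\varepsilon_{t+1}$, Proposition \ref{prop:coupling}(ii) gives
\begin{align}\label{eq:slow}
\|Q_t\|\le C\varepsilon_t\sqrt{V_t},\qquad\fro{\nabla_{t+1}-\nabla_t}+\|Q_{t+1}-Q_t\|\le C\alpha_t\sqrt{V_t},\qquad\sum_t\eta_t\alpha_t<\infty.
\end{align}

\subsection{Descent property}
We first record two facts about Gaussian smoothing.

\begin{lem}\label{lem:gauss}
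Let $\gamma$ be a standard Gaussian vector in $\R^d$. The constants below depend only on $d$ and $\beta$.
\begin{enumerate}
\item[(i)] If $H\colon\R^d\to\R$ is convex and $\ell$-Lipschitz, and a random vector $\omega$ satisfies $|\omega|\le r(1+|\gamma|^2)$ for a number $r$, then
\[
\E[H(\gamma+\omega)+H(\gamma-\omega)-2H(\gamma)]\le C\ell r^2.
\]
\item[(ii)] Let $\mathcal T\varphi(z)\coloneqq\E\varphi(\beta z+\gamma)$ and $\mathcal S\varphi\coloneqq\sum_{k\ge1}\mathcal T^k\varphi$. If $\varphi$ is continuous and odd, and $|\varphi(z)|\le K(1+|z|)$, then
\[
|\mathcal S\varphi(z)|\le CK(1+|z|^2),\qquad\mathcal T(\varphi+\mathcal S\varphi)=\mathcal S\varphi.
\]
If $\varphi$ is also $\ell$-Lipschitz, then $\mathcal S\varphi$ is odd and $C\ell$-Lipschitz.
\end{enumerate}
\end{lem}

The bound in (i) is quadratic in $r$, although $H$ need not be smooth and $\omega$ may depend on $\gamma$.

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
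(i) The function $D_y(x)\coloneqq H(x+y)+H(x-y)-2H(x)$ is nonnegative, and it is convex and even in $y$. The ball of radius $\rho$ lies in the convex hull of the points $\pm\sqrt d\rho\bm e_i$, where $\bm e_i$ are the coordinate vectors. Hence $D_y(x)\le\sum_{i=1}^dD_{\sqrt d\rho\bm e_i}(x)$ for $|y|\le\rho$.

For a unit vector $\bm e$, the second derivative of $y\mapsto\E H(y+\sqrt2\gamma)$ along $\bm e$ equals $\E[\partial_{\bm e}H(y+\sqrt2\gamma)\,\bm e^\top\gamma]/\sqrt2\le\ell$. Thus $\E D_y(\sqrt2\gamma)\le\ell|y|^2$ for each fixed $y$. On the set $\{j\le1+|x|^2<j+1\}$, the density of $\gamma$ is at most $2^{d/2}e^{-(j-1)/4}$ times the density of $\sqrt2\gamma$. Taking $\rho=r(j+1)$ on this set and summing, we obtain
\[
\E D_\omega(\gamma)\le\sum_{j\ge1}2^{d/2}e^{-(j-1)/4}\,d^2\ell r^2(j+1)^2=C\ell r^2.
\]

(ii) For $k\ge1$, we have $\mathcal T^k\varphi(z)=G_k(\beta^kz)$, where $G_k(x)\coloneqq\E\varphi(x+s_k\gamma)$ and $s_k^2\coloneqq\sum_{j<k}\beta^{2j}\in[1,(1-\beta^2)^{-1}]$. The function $G_k$ is odd, and
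\[
|\nabla G_k(x)|=s_k^{-1}\big|\E[\varphi(x+s_k\gamma)\gamma]\big|\le CK(1+|x|).
\]
Hence $|\mathcal T^k\varphi(z)|\le CK\beta^k|z|(1+|z|)$. Summation gives the bound, and dominated convergence gives the identity. If $\varphi$ is $\ell$-Lipschitz, then $\mathcal T^k\varphi$ is $\beta^k\ell$-Lipschitz.
\end{proof}

The next lemma is the source of the exponent $3/2$. Define
\[
\Pi_t\coloneqq\big(\nuc{\nabla_t}-2\nuc{Q_t\zeta_t}\big)_+,\qquad\varphi_t(z)\coloneqq\frac{\eta_t}{2}\big(\nuc{\nabla_t+2Q_tz}-\nuc{\nabla_t-2Q_tz}\big).
\]
The random function $\varphi_t$ is odd and $\cF_{t-1}$-measurable.

\begin{lem}\label{lem:fine}
There are random variables $X_t\ge0$ such that, for all $t$ and $T$,
\begin{align}\label{eq:fine}
V_{t+1}\le V_t-\eta_t\Pi_t-\varphi_t(\zeta_t)+X_t,\qquad\sum_{t\le T}\E X_t\le C\sqrt{v_T}.
\end{align}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:fine}]
Write $\bm Z\coloneqq Q_t\zeta_t$, $\bm D\coloneqq Q_t\omega_t$, and $\bm E_t\coloneqq\M_t-\nabla_t-\bm Z-\bm D$. Put
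\[
\Delta_t\coloneqq\nuc{\bm Z+\bm D}+\nuc{\bm Z-\bm D}-2\nuc{\bm Z}\ge0.
\]
Since $\nuc{\nabla_t+2\bm Z}\le\nuc{\nabla_t+\bm Z+\bm D}+\nuc{\bm Z-\bm D}$, we have
\begin{align*}
\nuc{\M_t}-\nuc{\M_t-\nabla_t}
&\ge\nuc{\nabla_t+\bm Z+\bm D}-\nuc{\bm Z+\bm D}-2\nuc{\bm E_t}\\
&\ge\nuc{\nabla_t+2\bm Z}-2\nuc{\bm Z}-\Delta_t-2\nuc{\bm E_t}.
\end{align*}
Splitting the first term into its odd and even parts in $\bm Z$ gives
\[
\nuc{\nabla_t+2\bm Z}=\frac{\varphi_t(\zeta_t)}{\eta_t}+\frac{\nuc{\nabla_t+2\bm Z}+\nuc{\nabla_t-2\bm Z}}{2}\ge\frac{\varphi_t(\zeta_t)}{\eta_t}+\max\{\nuc{\nabla_t},2\nuc{\bm Z}\}.
\]
By Lemma \ref{lem:descent}(i), the first inequality in \eqref{eq:fine} holds with
\[
X_t\coloneqq\eta_t\Delta_t+2\eta_t\nuc{\bm E_t}+Ln\eta_t^{1+\nu}.
\]
The last term is summable. We estimate the other two.

Conditionally on $\cF_{t-1}$, the function $H(y)\coloneqq\nuc{Q_t(\beta\zeta_{t-1}+y)}$ is convex and $C\varepsilon_t\sqrt{V_t}$-Lipschitz. Also $|\omega_t|\le r_t(1+|\gamma_t|^2)$, where $r_t\coloneqq\beta|\omega_{t-1}|+C\varepsilon_t$ is $\cF_{t-1}$-measurable. Lemma \ref{lem:gauss}(i) gives $\E[\Delta_t|\cF_{t-1}]\le C\varepsilon_t\sqrt{V_t}\,r_t^2$. By Minkowski's inequality, $(\E r_t^4)^{1/4}\le C\sum_{u\le t}\beta^{t-u}\varepsilon_u$. The Cauchy--Schwarz inequality and monotonicity of the schedule now give
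\[
\eta_t\E\Delta_t\le C\sqrt{v_t}\,\eta_t\varepsilon_t\sum_{u\le t}\beta^{t-u}\varepsilon_u^2\le C\sqrt{v_t}\sum_{u\le t}\beta^{t-u}\eta_ub_u^{-3/2}.
\]
By \eqref{eq:erm_condition}, $\sum_{t\le T}\eta_t\E\Delta_t\le C\sqrt{v_T}$.

The recursions for $\M_t$, $\zeta_t$, and $\omega_t$ give $\bm E_0=\beta(\M_{-1}-\nabla_0)$ and
\[
\bm E_{t+1}=\beta\big(\bm E_t+\nabla_t-\nabla_{t+1}+(Q_t-Q_{t+1})(\zeta_t+\omega_t)\big).
\]
By \eqref{eq:slow} and the Cauchy--Schwarz inequality, $\eta_{t+1}\E\nuc{\bm E_{t+1}}\le\beta\eta_t\E\nuc{\bm E_t}+C\eta_t\alpha_t\sqrt{v_t}$. Summation yields $\sum_{t\le T}\eta_t\E\nuc{\bm E_t}\le C\sqrt{v_T}$.
\end{proof}

\subsection{Convergence}
We can now prove the sufficiency half of the main result.

\begin{thm}\label{thm:main}
Let $(\W_t)$ be generated by Muon \eqref{eq:muon} with $\beta\in[0,1)$ under Assumption \ref{as:erm}. If the schedule is monotone and satisfies \eqref{eq:erm_condition}, then, almost surely, $(f(\W_t))$ has a finite limit and
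\[
\lim_{t\to\infty}\fro{\nabla f(\W_t)}=0.
\]
\end{thm}

When $\beta=0$, the term $\varphi_t(\zeta_t)$ is a martingale difference. When $\beta>0$, the function $\varphi_t$ and its argument are dependent. We handle this with the Poisson equation method of stochastic approximation \citep{benveniste}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: decomposition of the odd term.} By \eqref{eq:slow}, $\varphi_t$ is $C\eta_t\sqrt{V_t}$-Lipschitz, and
\[
|\varphi_{t+1}(z)-\varphi_t(z)|\le Cs_t\sqrt{V_t}\,(1+|z|),\qquad s_t\coloneqq\eta_t-\eta_{t+1}+\eta_t\alpha_t,\qquad\sum_ts_t<\infty.
\]
Define
\[
u_t\coloneqq\mathcal S\varphi_t,\qquad Y_t\coloneqq(\varphi_t+u_t)(\zeta_t)-u_t(\zeta_{t-1}),\qquad U_t\coloneqq(u_{t+1}-u_t)(\zeta_t).
\]
The identity in Lemma \ref{lem:gauss}(ii) gives $\E[Y_t|\cF_{t-1}]=0$. Given $\cF_{t-1}$, the variable $Y_t$ is a $C\eta_t\sqrt{V_t}$-Lipschitz function of $\gamma_t$. Applying the same lemma to $\varphi_{t+1}-\varphi_t$ and to $\varphi_t$, we obtain
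\begin{align}\label{eq:bounds}
\E Y_t^2\le C\eta_t^2v_t,\qquad|U_t|\le Cs_t\sqrt{V_t}\,(1+|\zeta_t|^2),\qquad|u_t(\zeta_t)|\le C\eta_t\sqrt{V_t}\,|\zeta_t|.
\end{align}
Since $u_0(\zeta_{-1})=0$, summation by parts gives
\begin{align}\label{eq:poisson}
\sum_{t\le T}\varphi_t(\zeta_t)=\sum_{t\le T}Y_t+\sum_{t<T}U_t-u_T(\zeta_T).
\end{align}

\emph{Step 2: boundedness in mean.} From \eqref{eq:fine} and \eqref{eq:poisson},
\begin{align}\label{eq:summed}
V_{T+1}+\sum_{t\le T}\eta_t\Pi_t\le V_0-\sum_{t\le T}Y_t-\sum_{t<T}U_t+u_T(\zeta_T)+\sum_{t\le T}X_t.
\end{align}
By \eqref{eq:fine}, \eqref{eq:bounds}, and the Cauchy--Schwarz inequality, the right side has mean at most $V_0+C\sqrt{v_T}$. Hence $v_{T+1}\le V_0+C\sqrt{v_{T+1}}$, and therefore
\begin{align}\label{eq:energy}
\sup_Tv_T<\infty,\qquad\sum_t\eta_t\E\Pi_t<\infty.
\end{align}

\emph{Step 3: convergence of the values.} We have $\sum_t\eta_t^2<\infty$. By \eqref{eq:bounds} and \eqref{eq:energy}, the martingale $\sum_tY_t$ is bounded in $L^2$, so it converges almost surely. The sums $\sum_t|U_t|$, $\sum_tX_t$, and $\sum_t\eta_t^2|\zeta_t|^2$ have finite means, so they are finite almost surely. Consequently, \eqref{eq:summed} gives $V_{T+1}\le\Xi(1+\sqrt{V_T})$ for all $T$, with a finite random variable $\Xi$. Thus $\sup_TV_T<\infty$ and $u_T(\zeta_T)\to0$ almost surely.

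By \eqref{eq:poisson}, the series $\sum_t(X_t-\varphi_t(\zeta_t))$ converges. By \eqref{eq:fine}, the sequence $V_T-\sum_{t<T}(X_t-\varphi_t(\zeta_t))$ is nonincreasing, and it is bounded below. Hence $(V_T)$ converges.

\emph{Step 4: convergence of the gradients.} We have $\Pi_t\le C\sqrt{V_t}$ and
\begin{align}\label{eq:gradient}
\fro{\nabla_t}\le\Pi_t+C\varepsilon_t\sqrt{V_t}\,|\zeta_t|.
\end{align}
Since $(V_t)$ is almost surely bounded, for each $r\ge1$ there is a finite random variable $\Xi_r$ such that
\begin{align}\label{eq:power}
\sum_t\eta_t\fro{\nabla_t}^r\le\Xi_r\sum_t\eta_t\big(\Pi_t+b_t^{-r/2}|\zeta_t|^r\big).
\end{align}
For $r=3$, the sum on the right has a finite mean by \eqref{eq:energy} and \eqref{eq:erm_condition}. Lemma \ref{lem:descent}(ii) completes the proof.
\end{proof}

\subsection{Convergence rate}
Part (i) below recovers the rate $O(1/\sum_{t\le T}\eta_t)$ of \citet[Theorem 5.2]{iiduka} whenever $\sum_t\eta_tb_t^{-1/2}<\infty$, without a $p$-variance bound. Part (ii) gives a rate of the same form for every monotone schedule satisfying \eqref{eq:erm_condition}.

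\begin{thm}\label{thm:rate}
Under the hypotheses of Theorem \ref{thm:main}, let $A_T\coloneqq\sum_{t\le T}\eta_t$.
\begin{enumerate}
\item[(i)] $\displaystyle\frac1{A_T}\sum_{t\le T}\eta_t\E\fro{\nabla f(\W_t)}\le\frac C{A_T}\Big(1+\sum_{t\le T}\eta_tb_t^{-1/2}\Big)$.
\item[(ii)] If $r\in[1,3]$ and $\sum_t\eta_tb_t^{-r/2}<\infty$, which always holds for $r=3$, then
\[
\frac1{A_T}\sum_{t\le T}\eta_t\fro{\nabla f(\W_t)}^r=O\Big(\frac1{A_T}\Big)\quad\text{almost surely.}
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
For (i), take expectations in \eqref{eq:gradient} and use \eqref{eq:energy} and the Cauchy--Schwarz inequality. For (ii), use \eqref{eq:power}, in which the sum on the right has a finite mean.
\end{proof}

\subsection{Necessity of the conditions}\label{sec:necessary}
\begin{thm}\label{thm:necessary}
Let $\beta\in[0,1)$, and suppose that a monotone schedule violates \eqref{eq:erm_condition}. Then there are a problem satisfying Assumption \ref{as:erm} and an initialization for which $\limsup_t\fro{\nabla f(\W_t)}>0$ with probability at least $1/2$. The problem has uniform sampling and uniformly bounded noise, so it also satisfies Assumption \ref{as:heavy} for every $p\in(1,2]$.
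\end{thm}

The idea is that skewness shifts the median of the mini-batch noise by order $1/b_t$. Muon can then climb a slope of order $1/b_t$ at a mean speed of order $\eta_tb_t^{-1/2}$. The next lemma provides a skewed periodic noise. It uses enough data points to make lattice effects smaller than the effect of skewness.

\begin{lem}\label{lem:skew}
Let $N=20000$, let $\xi$ be uniform on $[N]$, and let $\psi(u)\coloneqq\cos u+\cos2u$. There is $\Lambda_0>0$ with the following property. Let $x\in\R$, and let $\chi_j$ be independent copies of $\psi(x+2\pi\xi/N)$. If finitely many weights $c_j\ge0$ satisfy $\sum_jc_j^2=1$ and $\Lambda\coloneqq\sum_jc_j^3\le\Lambda_0$, then
\[
\Prob\Big(\sum_jc_j\chi_j<-y\Big)\ge\frac12+\frac\Lambda{30}-y\qquad(y\ge0).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:skew}]
The functions $\psi$, $\psi^2$, and $\psi^3$ are trigonometric polynomials of degree less than $N$. Hence, for every $x$, the first three moments of $\chi_j$ are $0$, $1$, and $3/4$.

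Let $h_x$ be the characteristic function of $\chi_j$. Since $|\psi'|\le3$ and $\chi_j$ is not constant, two of its values differ by a nonzero amount of at most $6\pi/N$. Thus $|h_x(s)|<1$ for $0<|s|\le4000$. The function $(1-|h_x(s)|^2)/s^2$ is periodic in $x$ and extends continuously to $s=0$ with value $1$. By compactness, there is $a>0$ such that $|h_x(s)|\le e^{-as^2}$ for all $x$ and all $|s|\le4000$.

Let $h(s)\coloneqq\prod_jh_x(c_js)$ and $G(y)\coloneqq\Phi(y)+\frac\Lambda8(1-y^2)\Phi'(y)$. The Fourier transform of $G'$ is $g(s)=e^{-s^2/2}(1+\frac\Lambda8(\mathrm is)^3)$, and $|G'|\le1$ for small $\Lambda$. Esseen's smoothing inequality \citep[Section XVI.3]{feller} gives, for every $T>0$,
\begin{align}\label{eq:esseen}
\sup_y\Big|\Prob\Big(\sum_jc_j\chi_j\le y\Big)-G(y)\Big|\le\frac1\pi\int_{-T}^T\frac{|h(s)-g(s)|}{|s|}\,\mathrm ds+\frac{24}{\pi T}.
\end{align}
Take $T\coloneqq2000/\Lambda$, so that the last term is less than $\Lambda/200$. We have $\max_jc_j\le\Lambda^{1/3}$ and $\sum_jc_j^4\le\Lambda^{4/3}$. For $|s|\le\Lambda^{-1/6}$, Taylor expansion of $\log h_x$, with $|\chi_j|\le2$, gives
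\[
|h(s)-g(s)|\le Ce^{-s^2/2}(\Lambda^{4/3}s^4+\Lambda^2s^6).
\]
For larger $s$, note that $\sum_{j\colon c_j>2\Lambda}c_j^2\le1/2$. The other indices satisfy $|c_js|\le4000$ when $|s|\le T$, so $|h(s)|\le e^{-as^2/2}$ on $[-T,T]$. The integral in \eqref{eq:esseen} is therefore $o(\Lambda)$, uniformly in $x$ and the weights. For small $\Lambda$, the right side of \eqref{eq:esseen} is at most $\Lambda/100$. The lemma follows because $G$ is continuous and $G(-y)\ge G(0)-y\ge\frac12+0.049\Lambda-y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessary}]
We use the scalar setting of Section \ref{sec:scalar}. Cases 1 and 2 in the proof of Theorem \ref{thm:heavy_necessary} are problems with $N=1$. Hence we may assume that $\sum_t\eta_t=\infty$, $\sum_t\eta_t^2<\infty$, and $\sum_t\eta_tb_t^{-3/2}=\infty$.

Suppose first that $\bar b\coloneqq\sup_tb_t<\infty$. Take $S\equiv1$, the function $F$ from Lemma \ref{lem:drops}, and an integer $N\ge2\bar b/\varrho$. Let
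\[
\kappa_i(x)\coloneqq N\big(1-\dist(x,i+N\mathbb Z)\big)_+,\qquad f_i(x)\coloneqq F(x)+2\int_0^x(\kappa_i-1).
\]
The $\kappa_i$ have mean $1$, and at most two of them are nonzero at any point. Each $f_i-F$ is periodic with a bounded Lipschitz derivative, so Assumption \ref{as:erm} holds and the noise is bounded. Lemmas \ref{lem:rare} and \ref{lem:drops} give the assertion.

Suppose from now on that $b_t\to\infty$. With $N$ and $\psi$ as in Lemma \ref{lem:skew}, let
\[
f_i(x)\coloneqq F(x)+\Psi(x+2\pi i/N),\qquad\Psi(u)\coloneqq\sin u+\tfrac12\sin2u.
\]
The function $F$ will be obtained from Lemma \ref{lem:drops} in Step 3. The mean of the $f_i$ is $F$, Assumption \ref{as:erm} holds, and the noise is bounded by $2$. Let $\bar\chi_t(x)$ be the mean of $\psi(x+2\pi\xi/N)$ over the $t$-th mini-batch, and let $w_j\coloneqq(1-\beta)\beta^j$. Since $F'\le1$,
\[
\mu_t=\sum_{u\le t}w_{t-u}\big(F'(x_u)+\bar\chi_u(x_u)\big)\le3.
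\]
We group the steps by batch size, and put
\[
t_k\coloneqq\min\{t\colon b_t\ge2^k\},\quad I_k\coloneqq\{t\colon t_k\le t<t_{k+1}\},\quad H_k\coloneqq\sum_{t\in I_k}\eta_t,\quad c_1\coloneqq\frac{(1-\beta)^3}4,\quad c\coloneqq\frac{c_1^2}{200}.
\]
In Steps 1 and 2, $k$ is large and $K\coloneqq k^2$. The constants and the threshold for $k$ depend only on $\beta$ and $(\eta_t)$, and not on $F$ or $x_0$.

\emph{Step 1: Muon climbs a small slope.} We claim that, with probability at least $1-Ck^{-4}$,
\begin{align}\label{eq:climb}
F'(x_t)\le c2^{-k}\ \text{ for all }t\in I_k\quad\Longrightarrow\quad x_{t_{k+1}}-x_{t_k}\ge2c2^{-k/2}H_k-Ck^3.
\end{align}
For $t\in I_k'\coloneqq\{t\in I_k\colon t-K\ge t_k\}$, let
\[
Z_t\coloneqq\sum_{u=t-K}^tw_{t-u}\bar\chi_u(x_u),\qquad\tilde Z_t\coloneqq\sum_{u=t-K}^tw_{t-u}\bar\chi_u(x_{t-K}),\qquad B_t\coloneqq\one\{Z_t<-2c2^{-k}\}.
\]
Given $\cF_{u-1}$, the difference $\bar\chi_u(x_u)-\bar\chi_u(x_{t-K})$ is a mean of $b_u\ge2^k$ independent centered variables bounded by $3K\eta_{t-K}$. By Hoeffding's inequality and a union bound,
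\[
\Prob\big(|Z_t-\tilde Z_t|>3k^3\eta_{t-K}2^{-k/2}\,\big|\,\cF_{t-K-1}\big)\le2(K+1)e^{-k^2/2}.
\]
Given $\cF_{t-K-1}$, the variable $\tilde Z_t/s$ has the form considered in Lemma \ref{lem:skew}, with
\[
s^2=\sum_{u=t-K}^t\frac{w_{t-u}^2}{b_u},\qquad\Lambda=\frac1{s^3}\sum_{u=t-K}^t\frac{w_{t-u}^3}{b_u^2}.
\]
From $2^k\le b_u<2^{k+1}$, we get $c_12^{-k/2}\le s\le2^{-k/2}$ and $c_12^{-k/2}\le\Lambda\le C2^{-k/2}$. Therefore, for large $k$,
\begin{align*}
p_t\coloneqq\E[B_t|\cF_{t-K-1}]
&\ge\frac12+\frac{c_12^{-k/2}}{30}-\frac{2c2^{-k}+3k^3\eta_{t-K}2^{-k/2}}{c_12^{-k/2}}-2(K+1)e^{-k^2/2}\\
&\ge\frac12+c2^{-k/2}-Ck^3\eta_{t-K}.
\end{align*}
The centered variables $B_t-p_t$ are uncorrelated at distances larger than $K$. Thus the variance of $\sum_{t\in I_k'}\eta_t(B_t-p_t)$ is at most $(2K+1)\sum_t\eta_t^2$. By Chebyshev's inequality, this sum is at least $-k^3$ with probability at least $1-Ck^{-4}$.

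Under the premise of \eqref{eq:climb}, $B_t=1$ implies $\mu_t\le3\beta^{K+1}+c2^{-k}+Z_t<0$. Hence \eqref{eq:move} gives
\[
x_{t_{k+1}}-x_{t_k}\ge\sum_{t\in I_k'}\eta_t(2B_t-1)-K\eta_0.
\]
Since $\sum_{t\in I_k'}\eta_t\ge H_k-K\eta_0$ and $\sum_{t\in I_k'}\eta_t\eta_{t-K}\le\sum_t\eta_t^2$, the claim follows.

\emph{Step 2: a shallow descent prevents a return.} Suppose that $F'\le-2^{-k/4}$ on $[a-k^3,a]$. We claim that, with probability at least $1-C2^{-k/2}$,
\begin{align}\label{eq:barrier}
\tau\ge t_k\ \text{ and }\ x_\tau\ge a\quad\Longrightarrow\quad x_t\ge a-k^3\ \text{ for all }t\ge\tau.
\end{align}
Let $\lambda_u\coloneqq|\bar\chi_u(x_u)|$. For $u\ge t_k$, we have $\E[\lambda_u^2|\cF_{u-1}]\le2^{-k}$. By Doob's inequality, all partial sums of $\sum_{u\ge t_k}\eta_u(\lambda_u-\E[\lambda_u|\cF_{u-1}])$ have absolute value at most $2^{-k/4}$ with probability at least $1-C2^{-k/2}$.

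Suppose that \eqref{eq:barrier} fails on this event. Let $t''>\tau$ be the first time with $x_{t''}<a-k^3$, and let $t'-1$ be the last time before $t''$ at which the iterate is at least $a$. Then $x_t\in[a-k^3,a]$ for $t'\le t<t''$, and $x_{t''}-x_{t'}<\eta_0-k^3$. For $t'+K\le t<t''$ and large $k$,
\[
\mu_t\le4\beta^K-2^{-k/4}+\sum_{u=t'}^tw_{t-u}\lambda_u\le-2^{-1-k/4}+\sum_{u=t'}^tw_{t-u}\lambda_u.
\]
Since $(\eta_t)$ is nonincreasing and $\sum_jw_j=1$, it follows that
\[
\sum_{t=t'}^{t''-1}\eta_t\one\{\mu_t\ge0\}\le K\eta_0+2^{1+k/4}\sum_{u=t'}^{t''-1}\eta_u\lambda_u\le K\eta_0+4+2^{1-k/4}\sum_{u=t'}^{t''-1}\eta_u.
\]
For $k\ge8$, \eqref{eq:move} then gives $x_{t''}-x_{t'}\ge-2\eta_0k^2-8$. This is a contradiction for large $k$.

\emph{Step 3: construction of $F$.} For a large $k_0$, let $\mathcal K\coloneqq\{k\ge k_0\colon2^{-3k/2}H_k\ge k^{-2}\}$. Each $I_k$ is finite, $\sum_t\eta_tb_t^{-3/2}=\infty$, and $\sum_kk^{-2}<\infty$. Hence
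\begin{align}\label{eq:height}
\sum_{k\in\mathcal K}2^{-3k/2}H_k=\infty.
\end{align}
For $k\in\mathcal K$, let $\ell_k\coloneqq c2^{-k/2}H_k\ge c2^k/k^2$. Cover $[0,\infty)$ by consecutive intervals $[a_k-\ell_k,a_k]$, in increasing order of $k\in\mathcal K$. Define $S\coloneqq0$ on $(-\infty,0]$ and at every $a_k$, set
\[
S\coloneqq c2^{-k}\ \text{ on }[a_k-\ell_k+1,\,a_k-k^3-2],\qquad S\coloneqq-2^{-k/4}\ \text{ on }[a_k-k^3-1,\,a_k-1],
\]
and interpolate linearly on the remaining unit intervals. Then $S$ is Lipschitz and $|S|\le1$. Its negative part is integrable, and its positive part is not, by \eqref{eq:height}. Let $F$ be the function given by Lemma \ref{lem:drops}.

For $k_0$ large, with probability at least $1/2$, both \eqref{eq:climb} and \eqref{eq:barrier} with $a=a_k-1$ hold for all $k\in\mathcal K$. On this event, we show by induction that $x_{t_{k+1}}\ge a_k$ for all $k\in\mathcal K$. For $k_1\coloneqq\min\mathcal K$, this is ensured by the choice $x_0\coloneqq a_{k_1}+\sum_{t<t_{k_1+1}}\eta_t$.

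Let $k<k'$ be consecutive elements of $\mathcal K$, and suppose that $x_{t_{k+1}}\ge a_k$. By \eqref{eq:barrier}, all later iterates lie in $[a_k-k^3-1,\infty)$, where $F'\le S\le c2^{-k'}$. Thus \eqref{eq:climb} applies to $k'$ and gives
\[
x_{t_{k'+1}}\ge a_k-k^3-1+2\ell_{k'}-C(k')^3\ge a_k+\ell_{k'}=a_{k'},
\]
provided that $k_0$ is large. Hence $\limsup_tx_t=\infty$, and Lemma \ref{lem:drops} shows that $F'(x_t)\le-1$ infinitely often.
\end{proof}

\section{Conclusion}
We characterized the monotone schedules under which Muon with fixed momentum drives the gradient to zero almost surely on all nonconvex H\"older-smooth problems in two classes. In addition to $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^{1+\nu}<\infty$, the exact requirement is $\sum_t\eta_tb_t^{-3/2}<\infty$ for ERM and $\sum_t\eta_tb_t^{-(p-1)/p}<\infty$ for general noise with bounded $p$-variance. The first threshold comes from the skewness of the mini-batch noise. The second comes from samples too rare to appear in a typical mini-batch.

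\appendix
\section{Examples of $(\eta_t)$ and $(b_t)$}
\subsection{Polynomial batch sizes}
Let $\eta_t=(t+1)^{-a}$ and $b_t=\lceil(t+1)^c\rceil$ with $a,c\ge0$. The two step-size conditions hold exactly when $\frac1{1+\nu}<a\le1$. For such $a$,
\[
\eqref{eq:erm_condition}\iff c>\tfrac23(1-a),\qquad\qquad\eqref{eq:heavy_condition}\iff c>\tfrac p{p-1}(1-a).
\]
For example, let $\nu=1$ and $a=0.7$. Then Muon converges on the ERM class exactly when $c>0.2$. The earlier result \eqref{eq:old} requires $c>0.6$ for $p=2$ and $c>1.8$ for $p=1.2$.

\subsection{Logarithmic batch sizes}
Let $\eta_t=1/(t+1)$ and $b_t=\lceil(\log(t+2))^c\rceil$ with $c\ge0$. Then \eqref{eq:erm_condition} holds exactly when $c>2/3$, and \eqref{eq:heavy_condition} holds exactly when $c>p/(p-1)$.

\end{document}
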